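# OVERLAPPING ACTIVE SETS IN ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH CONSTANT CONTROL AND MIXED BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic control problem for the Poisson equation with the constraints $u\ge0$ and $\varepsilon u+y\ge1$ is studied on smooth bounded domains in two and three dimensions, for desired states $y_d<1$ of class $C^3$. Let $\gamma$ be the control cost. If $\gamma/\varepsilon^2$ is sufficiently large and $\gamma/\varepsilon^{3/2}$ stays a fixed fraction below an explicit constant, then both constraints are active everywhere outside a boundary layer of width of order $\sqrt\varepsilon$, and the Lagrange multipliers form an infinite-dimensional set. The constant is given by a torsion function and is asymptotically sharp as $\varepsilon\to0$.

## 1. Introduction

This paper is concerned with the problem

$$\text{Minimize}\quad J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2\tag{P}$$

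subject to the state equation

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega\tag{1.1}$$

and the constraints

$$u\ge0,\qquad \varepsilon u+y\ge1\qquad\text{in }\Omega.\tag{1.2}$$

Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a smooth bounded domain, $\varepsilon,\gamma>0$, and $y_d\in C^3(\overline\Omega)$ satisfies $y_d<1$. The reader may think of $y_d=0$. A constant mixed bound $y_c\le0$ would follow from $u\ge0$, and every positive constant can be scaled to $1$.

Alt, Griesse, Metla and Rösch [4] proved Lipschitz stability for a class of problems containing (P), assuming that the active sets of the two constraints are separated. They also gave two examples of overlap. In one, the mixed constraint is redundant. In the other, the bound is fitted to a known solution on a small ball. This suggests that overlap on a set of positive measure has to be arranged by hand. We ask whether it occurs by itself when the bounds are constant.

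It does, and it can fill almost the whole domain. Let $-\Delta\tau=1-y_d$ in $\Omega$ with $\tau=0$ on $\partial\Omega$, and put

$$\kappa=\frac1s\min_{\partial\Omega}|\nabla\tau|,\tag{1.3}$$

where $1/s\approx16.6$ is the universal constant of Lemma 2.2. For fixed $\eta\in(0,1)$ we prove the following.

- Let $C_0\varepsilon^2\le\gamma\le(1-\eta)\kappa\varepsilon^{3/2}$, where $C_0$ depends on $\Omega$, $\eta$ and bounds for $y_d$. Then $u=0$ and $y=1$ hold exactly, outside a boundary layer of width of order $\sqrt\varepsilon$. The multipliers form an infinite-dimensional set (Theorem 4.3). Within this range, the control depends only on the values of $y_d$ near the boundary, in a Lipschitz way from $C^3$ to $L^\infty$ (Corollary 4.4).
- Let $\gamma\ge(1+\eta)\kappa\varepsilon^{3/2}$. Then the mixed constraint is inactive on any given compact subset of $\Omega$ once $\varepsilon$ is small (Theorem 5.2).
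- Let $\gamma\le\varepsilon^2$ and $y_d\le0$. Then the control constraint is nowhere active (Proposition 5.1).

Thus the separation assumption fails for the simplest data on every smooth domain. Inside the first range, it cannot be restored by small changes of $\varepsilon$, of $\gamma$, or of $y_d$ in $C^3$.

We now describe related work. Regular multipliers for such problems were obtained in [11]. Separation of the active sets is also assumed in the SQP analysis of [9], and Hölder estimates for problems with mixed constraints are given in [10]. These papers do not determine the active sets. Flat cores are classical for second-order equations [7], where they are found by comparison. The optimality system of (P) is of fourth order near the core, and its free boundary has the cubic profile of the biharmonic obstacle problem. Aleksanyan [2] studied the regularity of given solutions of that problem which are close to this profile. Here the free boundary has to be constructed, uniformly in a singular limit. For the second-order obstacle problem, Schaeffer [12] perturbed free boundaries by the Nash–Moser method. We avoid the loss of derivatives by combining a smoothing extension of the boundary, as used by Beale [5], with Alinhac's good unknown [3]. The exponential weights in Section 3.1 go back to Combes and Thomas [6].

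Section 2 rescales the optimality system and computes a one-dimensional profile. Section 3 solves an auxiliary free boundary problem in the layer. In Section 4 its solution is completed to the solution of (P). Section 5 treats the sharpness of the parameter range.

## 2. Properties of the Optimal Control Problem

**Assumptions.**

(A1) $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded, open and connected, with $C^\infty$ boundary.

(A2) $\varepsilon,\gamma>0$, and $1-y_d\in\mathcal G_K$ for some $K\ge1$, where
$$\mathcal G_K=\{g\in C^3(\overline\Omega):\ \|g\|_{C^3}\le K,\ g\ge1/K\}.$$

We write $S$ for the solution operator of (1.1), $(\cdot,\cdot)$ for the $L^2$ scalar product, and $\alpha=1/2$. By comparison, Hopf's lemma and Schauder estimates, $|\nabla Sg|$ is bounded above and below on $\partial\Omega$ by positive constants, uniformly for $g\in\mathcal G_K$.

**Lemma 2.1** ([4, Lemmas 2.4 and 2.5]). *Problem* (P) *has a unique solution. A pair $(y,u)$ satisfying* (1.1)–(1.2) *is this solution if and only if there are $p\in H^2(\Omega)\cap H_0^1(\Omega)$ and nonnegative $\mu_1,\mu_2\in L^2(\Omega)$ with*
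$$-\Delta p=y_d-y+\mu_2,\qquad \gamma u=p+\mu_1+\varepsilon\mu_2,\qquad \mu_1u=\mu_2(\varepsilon u+y-1)=0.\tag{2.1}$$

In particular, $u=\max\{0,(1-y)/\varepsilon,p/\gamma\}$ is continuous. The active sets are
$$A_1=\{u=0\},\qquad A_2=\{\varepsilon u+y=1\}.$$

Put $h=\sqrt\varepsilon$, $\lambda=\varepsilon^2/\gamma$ and $\Omega_h=h^{-1}\Omega$. As functions of $X=x/h$, define
$$z=1-y,\quad U=\varepsilon u,\quad \psi=\frac\varepsilon\gamma p,\quad m_1=\frac\varepsilon\gamma\mu_1,\quad m_2=\lambda\mu_2,\quad f=\lambda(1-y_d).$$
Then (1.1), (1.2) and (2.1) become

$$\begin{gathered}\Delta z=U=\psi+m_1+m_2,\qquad \Delta\psi=f-\lambda z-m_2,\\ m_1,\,m_2,\,U,\,U-z\ge0,\qquad m_1U=m_2(U-z)=0\end{gathered}\tag{2.2}$$

in $\Omega_h$, with $z=1$ and $\psi=0$ on $\Sigma=\partial\Omega_h$.

**Lemma 2.2.** *There are $s\in(0,1/\sqrt6)$, $T>\sqrt6$ and $z_0,\psi_0\in C^{2,1}([-4,T])$ such that*
$$z_0=st^3/6,\quad \psi_0=st\quad\text{for }t\le\sqrt6,\qquad z_0(T)=1,\quad \psi_0(T)=0,$$
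*and on $(0,T]$ we have $z_0>0$ and*
$$z_0''=\psi_0+(z_0-\psi_0)^+,\qquad \psi_0''=-(z_0-\psi_0)^+.$$
*On $[1,T]$, the function $z_0-\psi_0$ has the sign of $t-\sqrt6$, and $|z_0-\psi_0|\ge c|t-\sqrt6|$ with $c>0$.*

*Proof.* For $t=\sqrt6+r$ with $r\ge0$, set
$$z_0=s\big(\sqrt6\cosh r+3\sinh r\big),\qquad z_0-\psi_0=\frac s2\big(\sqrt6\,r\sinh r+3r\cosh r+\sinh r\big).$$
Values and first derivatives match at $r=0$. For $r>0$ we have $z_0''=z_0$ and $\psi_0''=\psi_0-z_0<0$. The concave function $\psi_0$ is positive at $r=0$ and tends to $-\infty$, so it has exactly one zero $r_*>0$. Put $T=\sqrt6+r_*$ and $1/s=\sqrt6\cosh r_*+3\sinh r_*$. The remaining claims follow from the formulas. ☐

Numerically, $r_*\approx1.811$, $T\approx4.26$ and $1/s\approx16.6$.

On $\Omega_h$ we set $t=T-\operatorname{dist}(\cdot,\Sigma)$, and we regard $z_0,\psi_0$ as functions of this variable. For small $h$, the collar $\{t\ge-4\}$ carries normal coordinates $(\xi,t)$ with $\xi\in\Sigma$. We use charts of unit size on $\Sigma$ in which the metric and its inverse are bounded in every $C^k$, uniformly in $h$. On the collar,
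$$\Delta v(t)=v''(t)+v'(t)\Delta t,\qquad \|\Delta t\|_{C^k}\le C_kh.\tag{2.3}$$

## 3. Analysis of an Auxiliary Problem

For a small function $V$ on $\Sigma$, let
$$D^V=\{V(\xi)<t<T\},\qquad \Gamma=\{t=V(\xi)\},\qquad \Omega^V=\Omega_h\setminus\overline{D^V}.$$
Given $\lambda\ge0$ and $f\in C^3(\overline{\Omega_h})$, we look for $V,z,\psi$ such that

$$\begin{gathered}\Delta z=\psi+(z-\psi)^+,\qquad \Delta\psi=f-\lambda z-(z-\psi)^+\quad\text{in }D^V,\\ z=1,\ \ \psi=0\ \text{ on }\Sigma,\qquad z=|\nabla z|=\psi=0\ \text{ on }\Gamma.\end{gathered}\tag{3.1}$$

The small parameter is $\nu=h+\lambda+\|f\|_{C^3}$. In this section, constants depend only on $\Omega$.

**Proposition 3.1.** *There is $\nu_0>0$ such that for $\nu\le\nu_0$, problem* (3.1) *has a solution with $z,\psi\in W^{2,6}(D^V)$ and the following properties.*

(i) *$z>0$ in $D^V$, and $\psi>z$ in $D^V\cap\{t\le2\}$.*

(ii) $\|V\|_{C^{3,\alpha}}+\|\psi-st\|_{C^{3,\alpha}(D^V\cap\{t<1\})}+\|z-z_0\|_{L^\infty}+\|\psi-\psi_0\|_{L^\infty}\le C\nu$.

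(iii) *Let $U=\Delta z$, extended by zero to $\Omega_h$. For two admissible functions $f,f'$ and the same $h,\lambda$,*
$$\|U-U'\|_{L^\infty}\le C\|f-f'\|_{C^3(\{t>-1\})}.$$

We first treat a linear problem on a fixed domain.

### 3.1. The Linearized Problem

Let $D=\{0<t<T\}$ and $D_a=\{0<t<a\}$, and let $\chi$ be the characteristic function of $\{t>\sqrt6\}$. Put
$$|v|_k=\sup_{X\in D}\|v\|_{W^{k,6}(D\cap B_1(X))}.$$
Since $N\le3$, we have $\|v\|_{C^{1,\alpha}(D)}\le C|v|_2$.

Let $\mathcal X$ be the space of pairs $(w,q)$ with $w=q=0$ at $t=T$, with $w=\partial_tw=0$ at $t=0$, and with finite norm
$$\|(w,q)\|_{\mathcal X}=|w|_2+|q|_2+\|w\|_{C^{5,\alpha}(D_1)}+\|q\|_{C^{3,\alpha}(D_1)}.$$
Let $\mathcal Y$ be the space of pairs $F=(F_1,F_2)$ with finite norm
$$\|F\|_{\mathcal Y}=|F_1|_0+|F_2|_0+\|F_1\|_{C^{3,\alpha}(D_2)}+\|F_2\|_{C^{1,\alpha}(D_2)}.$$
Define
$$\mathcal L(w,q)=\big(\Delta w-q-\chi(w-q),\ \ \Delta q+\chi(w-q)\big).$$

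**Lemma 3.2.** *For small $h$ and every $F\in\mathcal Y$, there is exactly one $(w,q)\in\mathcal X$ with $\mathcal L(w,q)=F$. It satisfies $\|(w,q)\|_{\mathcal X}\le C\|F\|_{\mathcal Y}$.*

*Proof.* Let $\mathcal H=\{\phi\in H^2(D)\cap H_0^1(D):\partial_t\phi=0\text{ at }t=0\}$. For $F_1\in L^2(D)$ and $F_2\in H^{-1}(D)$, call $(w,q)\in\mathcal H\times L^2(D)$ a weak solution if
$$\Delta w=(1-\chi)q+\chi w+F_1,\qquad (q,\Delta\phi-\chi\phi)=\langle F_2,\phi\rangle-(\chi w,\phi)\quad\forall\phi\in\mathcal H.\tag{3.2}$$
Solutions in $\mathcal X$ are weak solutions. Write $\|F\|_*=\|F_1\|_{L^2}+\|F_2\|_{H^{-1}}$.

*Step 1: energy estimate.* The choice $\phi=w$ gives
$$e^2:=\|(1-\chi)q\|_{L^2}^2+\|\chi w\|_{L^2}^2=\langle F_2,w\rangle-(F_1,q).\tag{3.3}$$
Poincaré's inequality holds on $D$ uniformly in $h$. Hence the first equation in (3.2) gives $\|w\|_{H^1}\le C(e+\|F\|_*)$.

Let $\vartheta(t)$ be smooth, with $\vartheta=0$ for $t\le1$ and $\vartheta=1$ for $t\ge2$. Let $\phi_0\in H^2(D)\cap H_0^1(D)$ solve $\Delta\phi_0-\chi\phi_0=\vartheta q$, so that $\|\phi_0\|_{H^1}\le C\|\vartheta q\|_{L^2}$. Testing with $\vartheta\phi_0$ yields
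$$\|\vartheta q\|_{L^2}^2=\langle F_2,\vartheta\phi_0\rangle-(\chi w,\vartheta\phi_0)-(q,2\nabla\vartheta\cdot\nabla\phi_0+\phi_0\Delta\vartheta).$$
The derivatives of $\vartheta$ are supported where $\chi=0$. Therefore $\|q\|_{L^2}\le C(e+\|F\|_*)$. Together with (3.3) and Young's inequality, this gives
$$\|w\|_{H^1}+\|q\|_{L^2}\le C\|F\|_*.\tag{3.4}$$

*Step 2: existence.* Let $F\in L^2(D)^2$. If $\chi$ is replaced by $0$, then (3.2) reads $q=\Delta w-F_1$ and
$$(\Delta w-F_1,\Delta\phi)=(F_2,\phi)\quad\forall\phi\in\mathcal H.$$
This is uniquely solvable by the Lax–Milgram lemma. The function $q$ solves $\Delta q=F_2$ with $q=0$ at $t=T$ in the very weak sense, so it belongs to $H^2(\{t>1\})$. Hence $F\mapsto\chi(w-q)$ is compact from $L^2(D)^2$ to $L^2(D)$. The Fredholm alternative and (3.4) show that (3.2) itself is uniquely solvable.

*Step 3: localization.* Let $F\in\mathcal Y$, $X_0\in D$ and $\rho=\exp(-\delta\sqrt{1+|X-X_0|^2})$ with $0<\delta<1$. Then $(\rho w,\rho q)$ is a weak solution for the data
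$$\rho F_1+2\nabla\rho\cdot\nabla w+w\Delta\rho,\qquad \rho F_2+2\operatorname{div}(q\nabla\rho)-q\Delta\rho.$$
The terms containing derivatives of $\rho$ have $\|\cdot\|_*$-norm at most $C\delta(\|\rho w\|_{H^1}+\|\rho q\|_{L^2})$. For a small fixed $\delta$, (3.4) therefore gives
$$\|\rho w\|_{H^1}+\|\rho q\|_{L^2}\le C\|\rho F\|_{L^2}\le C\|F\|_{\mathcal Y}.$$
So on every unit ball, $w$ is bounded in $H^1$ and $q$ in $L^2$ by $C\|F\|_{\mathcal Y}$. By the first equation, the same holds for $w$ in $H^2$.

*Step 4: regularity.* In $D_2$, the function $w$ solves $\Delta^2w=\Delta F_1+F_2$ weakly, with $w=\partial_tw=0$ at $t=0$. The local Schauder estimate for this problem [1] bounds the $C^{5,\alpha}$ norm by the $C^{1,\alpha}$ norm of the right-hand side and the $H^2$ norm of $w$ on a larger set. This bounds $w$ in $C^{5,\alpha}(D_{3/2})$, and hence $q=\Delta w-F_1$ in $C^{3,\alpha}(D_{3/2})$.

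For $t>1$ we apply local $W^{2,6}$ estimates [8, Chapter 9], first to $\Delta q-\chi q=F_2-\chi w$ and then to the equation for $w$. All constants are uniform in $h$ because the local geometry is. ☐

### 3.2. The Nonlinear Problem

For $k\in\{1,2,3\}$, let $\mathcal E^k$ be the Banach space of $v\in C^{k,\alpha}(D_1)$ such that $t\nabla^{k+1}v$ and $t^2\nabla^{k+2}v$ belong to $C^{0,\alpha}(D_1)$. The next lemma is proved in the Appendix.

**Lemma 3.3.** *The following statements hold with constants independent of $h$.*

(i) *$\mathcal E^k$ is a Banach algebra. Superposition with a smooth function is a smooth operation on it, with derivatives bounded on bounded sets.*

(ii) *There is a bounded linear map $E:C^{3,\alpha}(\Sigma)\to\mathcal E^3$ with $EV=V$ at $t=0$ and $EV=0$ for $t\ge1/2$.*

(iii) *If $j\in\{1,2\}$, $v\in\mathcal E^{3-j}$, and $e\in C^{3,\alpha}(D_1)$ satisfies $e=O(t^j)$, then $\|ve\|_{C^{3,\alpha}}\le C\|v\|_{\mathcal E^{3-j}}\|e\|_{C^{3,\alpha}}$.*

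*Proof of Proposition 3.1.* *Step 1: change of unknowns.* For small $(w,q)\in\mathcal X$, define
$$V=-s^{-1}\partial_t^2w|_{t=0},\qquad W=EV,\qquad \Phi(\xi,t)=(\xi,t+W(\xi,t)),$$
$$\hat z=z_0+w+Wz_0',\qquad \hat\psi=\psi_0+q+W\psi_0'.$$
Then $\Phi$ is a $C^{3,\alpha}$ diffeomorphism of $\overline D$ onto $\overline{D^V}$, and it is the identity for $t\ge1/2$. Since $Wz_0'=st^2W/2$ and $W\in\mathcal E^3$, we have $\hat z\in C^{5,\alpha}(D_1)$. The choice of $V$ gives $\hat z=O(t^3)$. Also $\hat\psi\in C^{3,\alpha}(D_1)$.

Let $\Delta_Wv=(\Delta(v\circ\Phi^{-1}))\circ\Phi$. In a chart, $\Delta_Wv=a\cdot\nabla^2v+b\cdot\nabla v$. Here $a$ is a smooth function of $(\xi,t,W,\nabla W)$, and $b$ depends in addition on $\nabla^2W$. By Lemma 3.3(i), $a\in\mathcal E^2$ and $b\in\mathcal E^1$ depend smoothly on $V$. Since $\nabla^2\hat z=O(t)$ and $\nabla\hat z=O(t^2)$, Lemma 3.3(iii) shows that
$$(w,q)\mapsto(\Delta_W\hat z,\Delta_W\hat\psi)\in C^{3,\alpha}(D_1)\times C^{1,\alpha}(D_1)\tag{3.5}$$
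is smooth near $0\in\mathcal X$, with second derivative bounded uniformly in $h$.

Put $M=(\hat z-\hat\psi)^+$ for $t>2$ and $M=0$ for $t\le2$. We solve
$$\mathcal F(w,q):=\big(\Delta_W\hat z-\hat\psi-M,\ \ \Delta_W\hat\psi+M+\lambda\hat z-f\circ\Phi\big)=0.$$

*Step 2: contraction.* By Lemma 2.2 and (2.3), $\mathcal F=\mathcal L+\mathcal R$ with $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where
$$\begin{aligned}\mathcal R_1&=\big(z_0'\Delta t,\ \ \psi_0'\Delta t+\lambda\hat z-f\circ\Phi\big),\\ \mathcal R_2&=\big(\Delta_W\hat z-\Delta(z_0+w)-W\psi_0',\ \ \Delta_W\hat\psi-\Delta(\psi_0+q)\big),\\ \mathcal R_3&=(-k,k),\qquad k=M-(z_0-\psi_0)^+-\chi(w-q).\end{aligned}$$
We estimate these maps from a small ball of radius $r$ in $\mathcal X$ into $\mathcal Y$.

Both the norm and the Lipschitz constant of $\mathcal R_1$ are at most $C\nu$.

The term $\mathcal R_2$ is supported in $\{t\le1/2\}$ and vanishes at $(w,q)=0$. For smooth $v$,
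$$\frac d{d\theta}\Delta_{\theta W}v\Big|_{\theta=0}=W\partial_t\Delta v-\Delta(W\partial_tv).$$
Applying this to $z_0$ and $\psi_0$, we find
$$\mathcal R_2'(0)(w,q)=\big(W\partial_t(z_0'\Delta t),\ W\partial_t(\psi_0'\Delta t)\big).$$
This operator has norm $O(h)$. By (3.5), the Lipschitz constant of $\mathcal R_2$ is at most $C(h+r)$.

By Lemma 2.2, $k$ vanishes outside the strip $|t-\sqrt6|\le Cr$. Inside the strip it is pointwise a $1$-Lipschitz function of $w-q$. Hence $\mathcal R_3(0)=0$, and $\mathcal R_3$ has Lipschitz constant at most $Cr^{1/6}$.

We fix $r$ small and then $\nu_0$ small. By Lemma 3.2, $-\mathcal L^{-1}\mathcal R$ is a contraction of the ball with constant at most $1/2$. Its fixed point satisfies $\mathcal F(w,q)=0$ and $\|(w,q)\|_{\mathcal X}\le C\nu$.

*Step 3: conclusion.* At $t=0$ the first equation gives $\hat\psi=\Delta_W\hat z=0$. Hence
$$|\hat z-z_0|\le C\nu t^3,\qquad |\hat\psi-\psi_0|\le C\nu t\qquad\text{in }D.$$
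Recall that $\psi_0-z_0\ge st/3$ for $0\le t\le2$. For small $\nu_0$ it follows that $\hat z>0$ in $D$, and that $\hat\psi>\hat z$ for $0<t\le2$. In particular, $M=(\hat z-\hat\psi)^+$ everywhere.

Thus $z=\hat z\circ\Phi^{-1}$ and $\psi=\hat\psi\circ\Phi^{-1}$ solve (3.1) and satisfy (i). For $t<1$ we have $\psi-st=q\circ\Phi^{-1}$, and (ii) follows.

For (iii), note that $f$ enters only through $f\circ\Phi$. So the two fixed points differ in $\mathcal X$ by at most $C\|f-f'\|_{C^3(\{t>-1\})}$. Moreover, $U\circ\Phi=\max\{\hat z,\hat\psi\}$ is uniformly Lipschitz and vanishes at $t=0$. Hence
$$\|U-U'\|_{L^\infty}\le\|\hat z-\hat z'\|_{L^\infty}+\|\hat\psi-\hat\psi'\|_{L^\infty}+C\|W-W'\|_{L^\infty},$$
which proves (iii). ☐

## 4. Overlap for the Original Problem

We now extend $z$ by zero to $\Omega^V$. With $P=-\psi$, system (2.2) reduces there to
$$0\le\Delta P+f\le P.$$
The Cauchy data of $P$ on $\Gamma$ are dictated by the layer. The constant $\kappa$ arises from matching them.

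**Lemma 4.1.** *For $K\ge1$ and $\eta\in(0,1)$ there is $\nu_1=\nu_1(\Omega,K,\eta)\in(0,\nu_0]$ with the following property. Let $f(X)=\beta g(hX)$ with $g\in\mathcal G_K$ and $\beta>0$. Assume $\nu\le\nu_1$ and*
$$sh\le(1-\eta)\,\beta\min_{\partial\Omega}|\nabla Sg|.\tag{4.1}$$
*Then there is $P\in C^2(\overline{\Omega^V})$ with*
$$P=0,\quad\nabla P=-\nabla\psi\ \text{ on }\Gamma,\qquad 0<\Delta P+f<P\ \text{ in }\Omega^V.\tag{4.2}$$

*Proof.* Constants may depend on $\Omega$, $K$ and $\eta$.

*Step 1: a function with slope $s$ on $\partial\Omega$.* Write $\tau=Sg$ and
$$b=\frac{(1-\eta/2)\,s}{(1-\eta)\min_{\partial\Omega}|\nabla\tau|}.$$
By (4.1), $bh\le(1-\eta/2)\beta$. Let $H$ be harmonic in $\Omega$ with boundary values $b-s/|\nabla\tau|$. Then $c\le H\le b-c$ for some $c>0$, and $H$ is bounded in $C^2(\overline\Omega)$. Put
$$\bar P=b\tau-\theta H(1-e^{-\tau/\theta}).$$
For a small fixed $\theta>0$, Young's inequality gives
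$$\Delta\bar P+bg=e^{-\tau/\theta}\big(Hg+\theta^{-1}H|\nabla\tau|^2-2\nabla H\cdot\nabla\tau\big)\ge0.$$
Moreover, $\bar P\ge(b-H)\tau\ge c\tau$ in $\Omega$. On $\partial\Omega$ we have $\bar P=0$ and $|\nabla\bar P|=s$.

Let $Q(X)=h^{-1}\bar P(hX)-sT$. For small $h$,
$$\begin{gathered}-(1-\eta/2)f\le\Delta Q\le Ch,\qquad |\nabla Q|\le C,\\ \|Q+st\|_{C^2(\{-3<t<1\})}\le Ch,\qquad Q\ge s\ \text{ for }t\le-2.\end{gathered}\tag{4.3}$$
The third bound holds because $\bar P-s\operatorname{dist}(\cdot,\partial\Omega)$ vanishes on $\partial\Omega$ together with its gradient. For the last bound, use this fact in a small fixed neighborhood of $\partial\Omega$, and $\bar P\ge c\tau$ elsewhere.

*Step 2: matching the layer.* By Proposition 3.1(ii), we can extend $\psi$ across $\Gamma$ so that $\|\psi-st\|_{C^{3,\alpha}(\{-3<t<1\})}\le C\nu$. Let $\zeta(t)$ be smooth, with $\zeta=0$ for $t\ge-1$ and $\zeta=1$ for $t\le-2$. On $\Omega^V$ set
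$$R=-(1-\zeta)\psi+\zeta Q.$$
This function has the Cauchy data required in (4.2).

On $\Omega'=\Omega^V\cap\{t>-2\}$ we have $\|R+st\|_{C^2}\le C\nu$. Hence
$$\tfrac s2(V-t)\le R<1,\qquad |\nabla R|\ge s/2,\qquad |\Delta R|\le C\nu\qquad\text{in }\Omega'.$$
By (3.1), $\Delta R+f$ vanishes on $\Gamma$. It is $O(\nu)$ in $C^1$ for $t>-1$. Consequently,
$$|\Delta R+f|\le C\nu R\quad\text{in }\Omega'.\tag{4.4}$$

*Step 3: a convex correction.* Define $G$ on $[0,\infty)$ by $G(0)=G'(0)=0$ and $G''(r)=\min\{r,(2-r)^+\}$. Then $0\le G'(r)\le\min\{1,r\}$. Fix $a\in(0,\eta/2]$, depending only on $\Omega,K,\eta$, such that $a|\nabla R|^2\le1/2$. The function $P=R+aG(R)\ge R$ has the same Cauchy data as $R$, and
$$\Delta P+f=(\Delta R+f)+aG'(R)\Delta R+aG''(R)|\nabla R|^2.$$
In $\Omega'$, by (4.4), the right-hand side equals $(a|\nabla R|^2+O(\nu))R$. For small $\nu_1$ it lies strictly between $0$ and $R$.

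For $t\le-2$ we have $R=Q\ge s$, and (4.3) gives
$$0<f-(1+a)(1-\eta/2)f\le\Delta P+f\le C\nu+R/2<R.$$
This proves (4.2). ☐

**Lemma 4.2.** *Under the assumptions of Lemma 4.1, a solution of* (2.2) *is obtained from Proposition 3.1 by setting*
$$m_1=0,\quad m_2=(z-\psi)^+\quad\text{in }D^V,$$
$$z=0,\quad\psi=-P,\quad m_2=\Delta P+f,\quad m_1=P-m_2\quad\text{in }\Omega^V.$$

*Proof.* The functions $z$ and $\psi$ are $C^1$ across $\Gamma$, so they belong to $H^2(\Omega_h)$. In $D^V$ we have $U=\max\{z,\psi\}\ge z>0$, with $U=z$ wherever $m_2>0$. In $\Omega^V$ we have $U=z=0$ and $m_1,m_2>0$. The equations follow from (3.1) and the definitions. ☐

**Theorem 4.3.** *Let* (A1)–(A2) *hold, let $\eta\in(0,1)$, and let $\kappa$ be given by* (1.3). *There are constants $C_0,C$, depending only on $\Omega,K,\eta$, such that the following holds whenever*
$$C_0\,\varepsilon^2\le\gamma\le(1-\eta)\,\kappa\,\varepsilon^{3/2}.\tag{4.5}$$

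(i) *The active sets satisfy $A_1=A_1\cap A_2=\overline{\Omega_0}$ for an open set $\Omega_0$, on which $u=0$ and $y=1$. The set $\Omega\setminus\overline{\Omega_0}$ is a layer along $\partial\Omega$. Its inner boundary is a normal graph over $\partial\Omega$ of class $C^{3,1/2}$, and*
$$\big|\operatorname{dist}(x,\partial\Omega)-T\sqrt\varepsilon\,\big|\le C\,\frac{\varepsilon^2}\gamma\sqrt\varepsilon\qquad\text{for }x\in\partial\Omega_0.$$

(ii) *The triples $(p,\mu_1,\mu_2)$ satisfying the conditions of Lemma 2.1 form an infinite-dimensional convex set. They all agree outside $\Omega_0$. For each of them, neither $\mu_1$ nor $\mu_2$ vanishes identically in $\Omega_0$.*

*Proof.* Take $g=1-y_d$ and $\beta=\lambda$. The upper bound in (4.5) is exactly (4.1), and it implies $h\le C\lambda$. Hence $\nu\le C\lambda\le C/C_0$, which is at most $\nu_1$ for large $C_0$. By Lemmas 2.1 and 4.2, the constructed pair is the solution of (P). Since $U>0$ in $D^V$ and on $\Sigma$, part (i) follows from Proposition 3.1 with $\Omega_0=h\,\Omega^V$.

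The inequalities in (4.2) are strict. They persist if we add to $P$ any function that is supported in a fixed closed ball in $\Omega^V$ and is small in $C^2$. So the set of multipliers is infinite-dimensional.

Let $(\psi',m_1',m_2')$ be any other scaled multiplier, and put $q=\psi-\psi'$. By (2.2),
$$m_2'-m_2=\Delta q,\qquad m_1'-m_1=q-\Delta q.\tag{4.6}$$
In $D^V$ we have $m_1=m_1'=0$, so $\Delta q=q$. In $D^V\cap\{t<2\}$ the mixed constraint is also inactive, so $q=0$ there. Since $q=0$ on $\Sigma$, it follows that $q=0$ in $D^V$.

Thus $q\in H^2(\Omega_h)$ has compact support in $\Omega_h$. Integrating the two identities in (4.6) against $1$ and $e^{X_1}$, respectively, gives
$$\int_{\Omega^V}m_2'=\int_{\Omega^V}m_2>0,\qquad \int_{\Omega^V}m_1'e^{X_1}=\int_{\Omega^V}m_1e^{X_1}>0.$$
This completes the proof of (ii). ☐

The range (4.5) is nonempty for all small $\varepsilon$, and $\kappa$ depends continuously on $y_d$. The overlap therefore occurs on an open set of data $(\varepsilon,\gamma,y_d)\in\mathbb R^2\times C^3(\overline\Omega)$. For $y_d=0$ on the unit ball, $\kappa=1/(Ns)$.

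**Corollary 4.4.** *Let $y_d$ and $y_d'$ both satisfy the assumptions of Theorem 4.3, with the same $\varepsilon,\gamma,K,\eta$. Then the optimal controls satisfy*
$$\|u-u'\|_{L^\infty(\Omega)}\le C\,\frac\varepsilon\gamma\,\|y_d-y_d'\|_{C^3(\{\operatorname{dist}(\cdot,\partial\Omega)<(T+1)\sqrt\varepsilon\})}.$$

*Proof.* Apply Proposition 3.1(iii), with $u=U/\varepsilon$ and $f-f'=\lambda(y_d'-y_d)$. ☐

**Remark 4.5.** For a general bound $y_c\in H^2(\Omega)$, we have $y=y_c$ and $u=0$ on $A_1\cap A_2$. Hence $\Delta y_c=0$ almost everywhere on this set. The overlap thus requires a harmonic bound, and it is not stable under arbitrary perturbations of $y_c$. Note also that $y_c=1$ is incompatible with the boundary condition at $\varepsilon=0$. We regard (P) as a problem in its own right and not as a regularization of a state constraint.

## 5. Sharpness of the Parameter Range

We begin with the order of the lower bound in (4.5).

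**Proposition 5.1.** *Let* (A1)–(A2) *hold. If $y_d\le0$ and $\gamma\le\varepsilon^2$, then $\min_{\overline\Omega}u>0$.*

*Proof.* Here $f\ge\lambda\ge1$. Let $\Delta z=z$ in $\Omega_h$ with $z=1$ on $\Sigma$, so that $0<z\le1$. Let $m$ solve
$$-\Delta m+m=f-(1+\lambda)z\ \text{ in }\Omega_h,\qquad m=1\ \text{ on }\Sigma.$$
We have
$$f-(1+\lambda)z\ge z(1-z)-z=-z^2\ge-\Delta(z^2)+z^2.$$
The maximum principle gives $m\ge z^2>0$. Thus $U=z$, $\psi=z-m$, $m_1=0$ and $m_2=m$ solve (2.2). ☐

In this case the separation assumption of [4] holds. We do not determine the best constant $C_0$ in (4.5). The constant $\kappa$, however, cannot be improved.

**Theorem 5.2.** *Let* (A1)–(A2) *hold, let $\eta>0$, and let $\omega\subset\Omega$ be compact. There are $\varepsilon_0,c>0$, depending on $\Omega,y_d,\eta,\omega$, such that the optimal state satisfies $y\ge1+c$ on $\omega$ whenever*
$$\varepsilon\le\varepsilon_0\qquad\text{and}\qquad\gamma\ge(1+\eta)\kappa\varepsilon^{3/2}.$$
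*In particular, $A_2\cap\omega=\emptyset$.*

*Proof.* Put $\sigma=\gamma\varepsilon^{-3/2}=h/\lambda$ and $\sigma_0=(1+\eta)\kappa$. Then $\sigma\ge\sigma_0$ and $\lambda\le Ch$. Constants are independent of $h$ and $\sigma$.

*Step 1: a comparison problem.* Fix $\Lambda$ with $2s\le\Lambda\min_{\partial\Omega}|\nabla S1|$. Let $(\bar y,\bar u)$ be optimal for the desired state $\bar y_d=1-\Lambda\sigma$, with the same $\varepsilon$ and $\gamma$. For this problem $f=\Lambda h$, so $\nu=O(h)$. For small $h$, Lemma 4.2 applies with $g=1$, $\beta=\Lambda h$ and $1/2$ in place of $\eta$. It follows that $\|\bar y-1\|_{L^1}\le Ch$.

The two objectives differ by the functional $y\mapsto(y,y_d-\bar y_d)$ and a constant. Optimality of $(\bar y,\bar u)$ therefore gives
$$J(\bar y,\bar u)-J(y,u)\le(y-\bar y,y_d-\bar y_d)\le C\sigma\|y-\bar y\|_{L^1}.\tag{5.1}$$

*Step 2: a better competitor.* Near a minimum point of $|\nabla\tau|$ on $\partial\Omega$ we have $|\nabla\tau|<\sigma_0s$. Hence there is a positive harmonic function $H\in C^\infty(\overline\Omega)$ with $\int_{\partial\Omega}(|\nabla\tau|-\sigma_0s)H=-1$. For $\sigma\ge\sigma_0$ this implies
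$$\int_{\partial\Omega}(|\nabla\tau|-\sigma s)H\le-\sigma/\sigma_0.\tag{5.2}$$

Let $\zeta(t)\in[0,1]$ be smooth, with $\zeta=1$ for $t\le1$ and $\zeta=0$ for $t\ge2$. Put $v(x)=\zeta(t(x/h))H(x)\ge0$. Then $\Delta v$ vanishes outside the shell $\{1<t<2\}$. In the shell, Proposition 3.1 gives
$$\varepsilon\Delta v=\zeta''H+O(h),\qquad \varepsilon\bar u=st+O(h),\qquad \varepsilon\bar u+\bar y-1\ge s/4.$$
So $(\bar y+\theta v,\bar u-\theta\Delta v)$ is feasible for $0\le\theta\le\theta_0$, with $\theta_0>0$ independent of $h$.

Green's formula and the identity $\int_1^2t\,\zeta''(t)\,dt=1$ yield
$$(\bar y-y_d,v)=\int_\Omega(1-y_d)H+O(h)=\int_{\partial\Omega}|\nabla\tau|H+O(h),$$
$$\gamma(\bar u,\Delta v)=\sigma s\int_{\partial\Omega}H+O(\sigma h),\qquad \|v\|_{L^2}^2+\gamma\|\Delta v\|_{L^2}^2\le C\sigma.$$
By (5.2) and optimality of $(y,u)$,
$$J(y,u)\le J(\bar y,\bar u)-\theta\sigma(\sigma_0^{-1}-Ch-C\theta).$$
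Fix $\theta$ small. With (5.1), we obtain $c_1>0$ such that
$$\|y-1\|_{L^1(\Omega)}\ge c_1\qquad\text{for all small }\varepsilon.\tag{5.3}$$

*Step 3: the pointwise bound.* Suppose the theorem fails. Then there are admissible parameters with $\varepsilon_n\to0$, and points $x_n\to x_*\in\omega$, such that $\limsup y_n(x_n)\le1$. Choose $r$ with $B_{3r}(x_*)\subset\Omega$, and write $d=\operatorname{dist}(\cdot,\partial\Omega)$.

Each $y_n$ is nonnegative and superharmonic. Hopf's lemma and the mean value inequality give, for large $n$,
$$c\int_\Omega u_nd\le(u_n,S\chi_{B_r(x_*)})=\int_{B_r(x_*)}y_n\le Cy_n(x_n)\le C.$$
For $\phi\in L^6(\Omega)$ we have $|S\phi|\le C\|\phi\|_{L^6}\,d$. By duality, $y_n$ is bounded in $L^{6/5}(\Omega)$. Along a subsequence it converges weakly to a superharmonic function $y_*$.

The constraints imply $(1-y_n)^+\le\min\{1,\varepsilon_nu_n\}$. Hence $(1-y_n)^+\to0$ in $L^1(\Omega)$, and $y_*\ge1$. The mean of $y_*$ over $B_r(x_*)$ is the limit of the means of $y_n$ over $B_r(x_n)$, so it is at most $1$. The strong minimum principle gives $y_*\equiv1$. Therefore
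$$\|y_n-1\|_{L^1}=\int_\Omega(y_n-1)+2\int_\Omega(1-y_n)^+\to0,$$
which contradicts (5.3). ☐

## Appendix A. Proof of Lemma 3.3

We work in the charts of Section 2, with a partition of unity of bounded overlap.

(i) A derivative of order $k+j$, $j\le2$, of a product or a superposition is a sum of products of derivatives of orders $a_i$ with $\sum a_i\le k+j$. A factor of order $a_i$ belongs to $C^{0,\alpha}$ after multiplication by $t^{(a_i-k)^+}$. Since $\sum(a_i-k)^+\le j$, the weight $t^j$ suffices for the whole product. This gives the algebra property and bounds for superpositions. Applying these bounds to Taylor remainders gives smoothness.

(ii) Let $\varphi\in C_c^\infty(\mathbb R^{N-1})$ have small support and integral one. For $V$ supported in a chart, consider
$$\int V(\xi-t\xi')\varphi(\xi')\,d\xi'.$$
Its derivatives up to order three are sums of terms
$$\int v(\xi-t\xi')\tilde\varphi(\xi')\,d\xi',\qquad v\in C^{0,\alpha},\quad\tilde\varphi\in C_c^\infty.$$
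Each such term is $C^{0,\alpha}$ in $(\xi,t)$. Writing it as $t^{1-N}\int v(\xi'')\tilde\varphi((\xi-\xi'')/t)\,d\xi''$ shows that $t\partial_t$ and $t\partial_{\xi_i}$ map it to terms of the same form. Hence the extension lies in $\mathcal E^3$. We obtain $E$ by summing over the partition of unity and multiplying by a cutoff function in $t$.

(iii) By the Leibniz rule, it suffices to bound $\nabla^av\,\nabla^{3-a}e$ in $C^{0,\alpha}$. This is immediate for $a\le3-j$. For $a=3-j+i$ with $1\le i\le j$, write the term as
$$(t^i\nabla^av)\,(t^{-i}\nabla^{j-i}e).$$
The first factor is in $C^{0,\alpha}$ by the definition of $\mathcal E^{3-j}$. The function $\nabla^{j-i}e$ belongs to $C^{i,\alpha}$ and is $O(t^i)$. Taylor's formula with integral remainder shows that the second factor is in $C^{0,\alpha}$, with norm at most $C\|e\|_{C^{3,\alpha}}$. ☐
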